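# The Proliferation of Local Minima Beneath Deep Neural Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

In the unconstrained feature model (UFM) with cross-entropy loss, neural collapse is the only stable geometry. Garrod and Keating showed that when linear layers are added, deep neural collapse (DNC) is outperformed by a low-rank structure and yet remains stable to second order. We ask how many stable structures the deep model has. For infinitely many class numbers $K$, every depth $L\ge2$, every width $d\ge K$ and all sufficiently weak regularization, we construct $2^{\Omega(K^2)}$ local minima. They are inequivalent under the symmetries of the model and lie in different components of one sublevel set. Each fits the data, has no within-class variability, and has lower loss than DNC. For the margin problem that describes the limit of weak regularization, we prove that the exponent $K^2$ is optimal. The same structures also trap unregularized gradient flow.

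## 1 Introduction

Neural collapse (NC) is the tendency of trained classifiers to map each class to one vertex of a simplex [1]. Its standard explanation uses the unconstrained feature model (UFM) [2], in which the last-layer features are free variables. With sufficiently wide features, every local minimum of this model is global and has NC structure [3].

Depth changes the picture. Súkeník et al. [4] found that deep neural collapse (DNC) is suboptimal in the deep ReLU UFM with squared loss. Garrod and Keating [5] studied linear layers with cross-entropy (CE) loss. They showed that a solution arranging the classes in antipodal pairs outperforms DNC, although DNC keeps a positive semi-definite Hessian under weak regularization. To explain why DNC is still observed, they compared its dimension and flatness with those of a low-rank solution.

Such a comparison treats one competitor at a time, which leads to our question: **how many competitors does DNC have?** The model is linear, its classes are interchangeable, and its known optima are very regular, so one might expect a short list. We show that the model has enough minima to store a constant number of bits for each pair of classes. Specifically:

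- We construct $2^{\Omega(K^2)}$ inequivalent local minima, all better than DNC and than the low-rank solution of [5]. The construction is the same at every depth $L\ge2$, and additional width does not connect the minima.
- We prove that sublevel sets of the associated margin problem have at most $2^{O_L(K^2)}$ components, so the exponent is sharp for that problem.
- We show that each of our structures traps unregularized gradient flow from an open set of initializations.

### 1.1 Related work

**Neural collapse**: Besides [5], the closest work is that of Garrod, Keating and Thrampoulidis [6]. They prove that DNC is a local, non-global optimum of the deep margin problem, so that this problem has several local optima. They also identify the regular polygon as the large-depth optimum within a symmetric class, and find stable low-rank directions under Hadamard initialization. We know of no earlier lower bound on the number of inequivalent local minima that grows with $K$.

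**Linear networks**: Without regularization or a bottleneck, a linear network with a smooth convex loss has only global local minima [7]. A bottleneck can create other minima [8], and so can weight decay [9]. For squared loss, Chen et al. [10] describe the critical points of regularized deep matrix factorization through scalar equations for the singular values. Our minima have a different origin. They all have the same rank, and they differ in which margins are tight.

**Methods**: We use equilibrium stresses and second-order stability in the manner of tensegrity theory and the theory of jammed spherical codes [11, 12]. Safran and Shamir [13] also locate minima by combining a small gradient with a Hessian bound. Blowing up a small matrix to obtain many nearly orthogonal vectors with a few linear dependencies follows Bukh and Cox [14]. Our exclusion of very small singular values is a matrix version of the bounds of Chen, Xu and Ye [15].

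## 2 Background

There are $K$ classes with $n$ samples each. The deep linear UFM has parameters $\mathbf W=(H_1,W_1,\dots,W_L)$, where $H_1\in\mathbb R^{d\times Kn}$, $W_1,\dots,W_{L-1}\in\mathbb R^{d\times d}$ and $W_L\in\mathbb R^{K\times d}$. Its logit matrix is $Z=W_L\cdots W_1H_1$, with columns in class order. The loss is

$$\mathcal L(\mathbf W)=g(Z)+\tfrac\lambda2\|\mathbf W\|^2,\qquad \|\mathbf W\|^2=\|H_1\|_F^2+\sum_{l=1}^L\|W_l\|_F^2,$$

where $g$ is the CE loss averaged over the columns. Write $s_1(Z)\ge s_2(Z)\ge\cdots$ for the singular values, and set

$$p=\frac2{L+1},\qquad F(Z)=\frac1p\sum_i s_i(Z)^p .$$

For $d\ge K$, the minimum of $\frac12\|\mathbf W\|^2$ over all factorizations of $Z$ equals $F(Z)$ [16]. We call a minimizing factorization *balanced*.

Let $J_m=1_m1_m^T$ and $S_m=I_m-J_m/m$. The two structures compared in [5] are DNC and the block solution, whose logits are positive multiples of

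$$S_K\otimes1_n^T\qquad\text{and}\qquad I_{K/2}\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\otimes1_n^T. \tag{1}$$

As in [5], a logit matrix is *diagonally superior* if the correct class is the strict maximum of every column. The property *DNC1* means that, in every layer, all samples of a class have the same features.

**The margin problem:** For a square matrix let $m(Z)=\min_{c'\ne c}(Z_{cc}-Z_{c'c})$. The margin problem is to minimize $F$ over the polyhedron

$$\mathcal P=\{Z\in\mathbb R^{K\times K}:\ 1_K^TZ=0,\ m(Z)\ge\tfrac12\}.$$

The value $\frac12$ only fixes the scale. To a network we associate its centered mean logits $\bar Z=\frac1nS_KZ(I_K\otimes1_n)$. When $m(\bar Z)>0$, we also define its normalized logits $\hat Z=\bar Z/(2m(\bar Z))\in\mathcal P$.

## 3 Local minima of the deep unconstrained feature model

The loss is invariant under orthogonal changes of basis in the hidden layers, permutations of the classes, and permutations of the samples within a class. We count only minima that are separated by a barrier and are not related by these symmetries. Proofs are given in Appendix A.

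**Definition 1: Valleys:** *A valley at level $\ell$ is a connected component of $\{\mathbf W:\mathcal L(\mathbf W)\le\ell\}$. Two valleys are equivalent if a symmetry maps one onto the other.*

Our class numbers are indexed by an integer $h$. Throughout, we write

$$k=2^{16},\qquad q=\frac{8^h-1}7,\qquad M=kq,\qquad K=4M,\qquad r=\frac K2-k+1. \tag{2}$$

**Theorem 1:** *There are absolute constants $c_0>0$ and $h_0$ with the following property. Let $K$ be as in (2) with $h\ge h_0$, let $L\ge2$ and $n\ge1$, and let $\lambda>0$ be sufficiently small in terms of $K,L,n$. Then there is a level $\ell$ such that, for every width $d\ge K$:*

*(i) The deep linear UFM has at least $2^{c_0K^2}$ pairwise inequivalent valleys at level $\ell$.*

*(ii) Each of these valleys contains a local minimum of $\mathcal L$ that satisfies DNC1 and has a diagonally superior logit matrix of rank exactly $r$.*

*(iii) Both structures in (1) have loss greater than $\ell$ at every scale.*

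In particular, a single additional linear layer takes the model from one stable geometry to $2^{\Omega(K^2)}$ of them.

### 3.1 The structure of the minima

The block solution is the Gram matrix of a cross-polytope. We split this cross-polytope into two halves and move their centers slightly apart. The margin constraints then allow the inner product of an axis in one half with an axis in the other to range over an interval $[-t,t]$. Concavity of the regularizer pushes the inner product to an endpoint, so it records one bit. We now specify patterns of bits that can be held stably. Set $\theta=\frac34+\frac1{4q}$.

**Definition 2: Admissible sign matrices:** *Let $T\in\{\pm1\}^{q\times q}$ and $\tilde T=T-\theta J_q$. We call $T$ $\eta$-admissible if:*

*(A1) Every row and column of $\tilde T$ sums to zero.*

*(A2) $\|\tilde T\tilde T^T-(1-\theta^2)qS_q\|\le\eta(1-\theta^2)q$ in operator norm.*

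*(A3) The vector of the $2q$ diagonal entries of $(\tilde T\tilde T^T)^2$ and $(\tilde T^T\tilde T)^2$ is within Euclidean distance $\eta q^2$ of a constant vector.*

**Proposition 1:** *For every $\eta>0$ there is $c_\eta>0$ such that, for all large $h$, at least $2^{c_\eta q^2}$ matrices are $\eta$-admissible.*

Let $C$ be a skew conference matrix of order $k$. This means that $C^T=-C$, the off-diagonal entries are $\pm1$, and $C^TC=(k-1)I$. One is obtained from the $1\times1$ zero matrix by iterating $C\mapsto\left(\begin{smallmatrix}C&C+I\\C-I&-C\end{smallmatrix}\right)$.

**Definition 3: The logit matrix of a sign matrix:** *Set*

$$B=C\otimes J_q+I_k\otimes T,\qquad A=\begin{pmatrix}0&B\\B^T&0\end{pmatrix},\qquad \chi=\begin{pmatrix}1_M\\-1_M\end{pmatrix},\qquad t=\frac1{q\sqrt{k-1+\theta^2}}.$$

*Label the classes by pairs $(i,\epsilon)$ with $1\le i\le2M$ and $\epsilon=\pm1$, and define*

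$$(Z_T)_{(j,\epsilon'),(i,\epsilon)}=\tfrac12\,\epsilon\epsilon'(I+tA)_{ji}+\tfrac t4\,\chi_j\chi_i .$$

The columns of $Z_T$ sum to zero, and its margins take the values $\frac12$, $\frac12+t$ and $1$. Hence $Z_T\in\mathcal P$.

**Proposition 2:** *There are absolute constants $\eta,c_1\in(0,1)$ and $\delta\in(0,2^{-9})$ such that the following holds for all large $h$, uniformly in $p\in(0,\frac23]$. If $T$ is $\eta$-admissible, $Z\in\mathcal P$ and $\|Z-Z_T\|_F\le\delta/q$, then*

$$F(Z)-F(Z_T)\ \ge\ \frac{c_1}q\|Z-Z_T\|_F^2+\frac1{2p}\sum_{i>r}s_i(Z)^p-\beta,\qquad\text{where }\ \beta=\frac{c_1\delta^2}{2q^3}.$$

*Moreover, $pF(Z_T)\le K/2-1$.*

Thus $Z_T$ is surrounded by a barrier of height at least $\beta$ at radius $\delta/q$.

Two instabilities have to be prevented. First, the separation $t$ could drift. The conference matrix gives $I+tA$ a kernel at the chosen value of $t$, and opening a zero singular value has infinite marginal cost. Second, the two classes of a pair could cease to be antipodal. This motion is neutral at leading order, and (A2) makes the next term positive. Condition (A3) ensures that $Z_T$ is close enough to stationarity to lie inside the resulting well.

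### 3.2 Optimality of the exponent

Let $V(K,L)$ be the largest number of connected components of a set $\{Z\in\mathcal P:F(Z)\le f\}$, as $f$ varies. Since the nuclear norm is convex, $V(K,1)=1$.

**Theorem 2:** *For all $K\ge2$ and $L\ge2$ we have $V(K,L)\le(2L+1)^{(L+2)K^2}$. For $K$ as in Theorem 1, we also have $V(K,L)\ge2^{c_0K^2}$.*

At each fixed depth $L\ge2$, therefore, $V(K,L)=2^{\Theta(K^2)}$ along our sequence of class numbers.

### 3.3 Training without regularization

Gradient flow on $\mathcal L$ cannot leave a valley. Our structures remain traps when weight decay is removed, which is the setting of [6].

**Theorem 3:** *Let $K$ be as in Theorem 1, and let $L\ge2$, $n\ge1$, $d\ge K$ and $\lambda=0$. There are at least $2^{c_0K^2}$ closed balls in $\mathbb R^{K\times K}$, no two of which meet even after relabeling the classes in one of them. For each ball there is a nonempty open set of initializations from which gradient flow keeps $\hat Z$ in that ball for all time.*

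## 4 Conclusion

DNC and the block solution belong to a landscape with a very large number of stable structures. Linear layers, balanced classes and unconstrained features suffice to produce $2^{\Omega(K^2)}$ valleys, all below DNC. Within-class collapse holds at every minimum we construct, while the arrangement of the classes retains on the order of $K^2$ bits.

**Future Work**: Our count does not say how often these minima are reached. The dimension advantage of DNC found in [5] grows with the width, whereas our family does not depend on the width. It would be useful to estimate the combined probability of all the low-rank basins, and to find out whether ReLU layers admit a similar family.

**Limitations**: The lower bounds are proved only for the sequence (2), with very large constants, and Theorem 1 needs weak regularization. They make no prediction for small $K$, and we report no experiments. The barrier we establish in the margin problem is of order $K^{-3}$, so noise may cross it easily. The upper bound concerns the margin problem, and we do not prove it at positive $\lambda$.

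## A Deep UFM proofs

For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_*$ is the nuclear norm, and $\circ$ is the entrywise product. For a vector $u$, we write $|u|$ for its Euclidean norm and $D_u=\operatorname{diag}(u)$.

### A.1 Proof of Theorem 1

We use Propositions 1 and 2, which are proved in the next two subsections.

**Choosing the family.** Let $\mathcal B_T$ be the closed Frobenius ball of radius $\delta/q$ about $Z_T$. Distinct centers are at distance at least $2t>4\delta/q$. A relabeled copy of one ball therefore meets at most one ball of the family. By greedy selection, we can keep a fraction at least $1/(K!+1)$ of the admissible matrices so that no two of their balls meet under any relabeling.

The bounds $1/2\le s_i(Z_T)\le257$ for $i\le r$, and $s_i(Z_T)=0$ for $i>r$, are shown in Appendix A.3. They give $|F(Z_T)-r/p|=O(q)$ uniformly in $p$. After losing a further factor $O(q^4)$, we may assume that all the values $F(Z_T)$ lie in $[f,f+\beta/3]$, where $f$ is the smallest of them. The remaining family $\mathcal T$ has at least $2^{c_0K^2}$ members. By Proposition 2,

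$$F\ge f+\beta\ \text{ on }\ \mathcal P\cap\partial\mathcal B_T\quad(T\in\mathcal T),\qquad\qquad p(f+\beta)<K/2. \tag{3}$$

**Reduction to mean logits.** Put $\bar\lambda=\lambda n^{p/2}$, and define $\Phi=g+\bar\lambda F$ on $K\times K$ matrices with zero column sums. The matrix $\bar Z\otimes1_n^T$ is obtained from $Z$ by multiplying by an orthogonal projection on each side. This does not increase any singular value. It does not increase $g$ either, by convexity and shift invariance. Hence

$$\mathcal L(\mathbf W)\ge\Phi(\bar Z), \tag{4}$$

with equality for a balanced factorization of $\bar Z\otimes1_n^T$. Conversely, equality forces $Z$ and its projection to have the same singular values, and so $Z=\bar Z\otimes1_n^T$.

**Proof of (i) and (iii).** Let $\xi=\log(1/\bar\lambda)$ and $\ell=\bar\lambda(2\xi)^p(f+\beta/2)$. For small $\lambda$ and every $T\in\mathcal T$,

$$\Phi(2\xi Z_T)\le K\bar\lambda+\bar\lambda(2\xi)^p(f+\beta/3)<\ell .$$

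Now suppose that $\mathcal L(\mathbf W)\le\ell$. By (4), $\frac1K\log(1+e^{-m(\bar Z)})\le\ell$, so $m(\bar Z)\ge(1-o(1))\xi$ as $\lambda\to0$. Also $\bar\lambda(2m(\bar Z))^pF(\hat Z)\le\ell$. For small $\lambda$, independently of $d$, it follows that

$$F(\hat Z)<f+\beta. \tag{5}$$

By (3), the continuous map $\mathbf W\mapsto\hat Z$ on the sublevel set avoids every sphere $\partial\mathcal B_T$. The sets

$$\mathcal U_T=\{\mathbf W:\mathcal L(\mathbf W)\le\ell,\ \hat Z\in\mathcal B_T\}$$

are therefore nonempty, compact, and both open and closed in the sublevel set. Symmetries act on $\hat Z$ by relabeling, so valleys in different sets $\mathcal U_T$ are inequivalent. In each $\mathcal U_T$ we select a valley containing a minimizer of $\mathcal L$ over $\mathcal U_T$. This proves (i).

The structures in (1) have $pF(\hat Z)=(K-1)2^{-p}$ and $pF(\hat Z)=K/2$. Both violate (5), by (3), which proves (iii).

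**Proof of (ii).** A minimizer over $\mathcal U_T$ is a local minimum of $\mathcal L$. It has equality in (4), because a balanced factorization of $\bar Z\otimes1_n^T$ also lies in $\mathcal U_T$. Thus $Z=\bar Z\otimes1_n^T$, and this matrix is diagonally superior. At any critical point, $H_1$ has the same row space as $Z$ [5, Lemma 1]. This gives DNC1.

By Weyl's inequality, $\hat Z$ has rank at least $r$. Proposition 2 and (5) give $s_{r+1}(\hat Z)^p\le4p\beta\le q^{-3}$, and hence

$$s_{r+1}(\hat Z)\le q^{-9/2}. \tag{6}$$

The matrix $\bar Z$ is a local minimum of $\Phi$, since every nearby matrix with $\Phi\le\ell$ is realized in $\mathcal U_T$ with equality in (4). The gradient $G=\nabla g(\bar Z)$ has zero column sums and positive off-diagonal entries. Let $\Sigma$ be the sum of those entries. Varying a nonzero singular value $s_i$ of $\bar Z$, with singular vectors $u_i,v_i$, gives

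$$\bar\lambda s_i^{p-1}=-u_i^TGv_i\le2\Sigma,\qquad\qquad \bar\lambda\sum_is_i^p=-\langle G,\bar Z\rangle\ge m(\bar Z)\Sigma .$$

After normalization, these imply $s_i(\hat Z)^{p-1}\le4pF(\hat Z)\le2K$. Every nonzero singular value of $\hat Z$ is therefore at least $(2K)^{-3}$. For large $q$, (6) now forces $s_{r+1}(\hat Z)=0$. ∎

### A.2 Proof of Proposition 1

We start from one exact design and apply many independent local changes.

**The initial matrix.** We use Singer's construction [17]. Let $z$ be a primitive element of $\mathbb F_{8^h}$, and identify $x\in\mathbb Z_q$ with the projective point $\mathbb F_8^*z^x$. Let $\mathcal D=\{x:\operatorname{Tr}(z^x)=0\}$, where the trace maps to $\mathbb F_8$. The translates of $\mathcal D$ are exactly the hyperplanes. Each has $(q-1)/8$ points, and any two meet in the same number of points.

Set $(T_0)_{xy}=-1$ if $x-y\in\mathcal D$, and $+1$ otherwise. This matrix satisfies (A1), and $\tilde T_0\tilde T_0^T$ is a multiple of $S_q$. Comparing traces gives

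$$\tilde T_0\tilde T_0^T=\frac{q^2(1-\theta^2)}{q-1}S_q. \tag{7}$$

In particular, the nontrivial Fourier coefficients of the indicator $1_{\mathcal D}$ are $O(\sqrt q)$.

**Switches.** Let

$$\mathcal X=\{v:\ v,\,v+3,\,v+4\in\mathcal D,\ \ v+1,\,v+2\notin\mathcal D\}.$$

The five linear functionals involved are independent when $h\ge5$, so $|\mathcal X|=7\cdot8^{h-5}\ge q/1000$. The defining pattern makes the intervals $\{v,\dots,v+3\}$, for $v\in\mathcal X$, pairwise disjoint.

By inclusion–exclusion, $1_{\mathcal X}$ is a signed sum of four indicators of subspaces of codimension at most five. For a subspace of codimension $j$, the sum of the indicators of the hyperplanes containing it equals a constant plus $8^{j-1}$ times its own indicator. Hence the nontrivial Fourier coefficients of $1_{\mathcal X}$ are also $O(\sqrt q)$.

For $x\in\mathbb Z_q$ and $v\in\mathcal X$, the rows $x,x+2$ and the columns $x-v,x-v-1$ of $T_0$ form the submatrix $\left(\begin{smallmatrix}-1&1\\1&-1\end{smallmatrix}\right)$. We call this a *switch*. There are at least $q^2/1000$ switches, and they occupy disjoint entries. Negate each one independently with probability $\epsilon\le\frac12$, and call the result $T$. Property (A1) always holds.

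**Property (A2).** The mean of $T-T_0$ is the circulant matrix generated by

$$2\epsilon\,(1_{\mathcal X}-1_{\mathcal X+1}-1_{\mathcal X+2}+1_{\mathcal X+3}),$$

and so has norm $O(\epsilon\sqrt q)$. The centered part is a sum of four matrices, one for each corner of a switch. Each of the four has independent centered entries, bounded by $2$, with second and fourth moments $O(\epsilon)$.

For such a matrix $Y$, Latała's inequality [18] states that

$$\mathbb E\|Y\|=O\Big(\max_x\big(\textstyle\sum_y\mathbb EY_{xy}^2\big)^{1/2}+\max_y\big(\sum_x\mathbb EY_{xy}^2\big)^{1/2}+\big(\sum_{x,y}\mathbb EY_{xy}^4\big)^{1/4}\Big).$$

Thus $\mathbb E\|T-T_0\|=O(\epsilon^{1/4}\sqrt q)$. By (7) and Markov's inequality, (A2) holds with probability at least $0.9$ when $\epsilon$ is small in terms of $\eta$ and $q$ is large. The bound $\|Y\|=O(\sqrt q+y)$, valid with probability at least $1-2e^{-y^2}$ [19, Theorem 4.4.5], also gives $\mathbb E\|\tilde T\|^6=O(q^3)$.

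**Property (A3).** The law of $T$ is invariant under simultaneous cyclic shifts of rows and columns. The two matrices in (A3) have equal traces, so all $2q$ diagonal entries have the same mean.

Fix a row $x$ and put $w=\tilde T\tilde T^Te_x$, so that the corresponding diagonal entry is $|w|^2$. Toggle a switch with rows $x_1,x_2$ and columns $y_1,y_2$.

- If $x\notin\{x_1,x_2\}$, then $w$ changes by $O(1)$ in the coordinates $x_1,x_2$ only. So $|w|^2$ changes by $O(|w_{x_1}|+|w_{x_2}|+1)$. Each row meets at most $q$ switches, so the squares of these changes sum to $O(q|w|^2+q^2)$.
- If $x\in\{x_1,x_2\}$, then $w$ changes additionally by $\pm2\tilde T(e_{y_1}-e_{y_2})$. So $|w|^2$ changes by $O(|(\tilde T^Tw)_{y_1}|+|(\tilde T^Tw)_{y_2}|+|w|+q)$. These switches use disjoint columns, so the squares sum to $O(|\tilde T^Tw|^2+q|w|^2+q^3)$.

The Efron–Stein inequality bounds the variance by $\epsilon$ times the expected sum of the squared changes. Hence $\operatorname{Var}|w|^2=O(\epsilon q^3)$, and the same argument applies to columns. Summing over the $2q$ entries and using Markov's inequality, (A3) holds with probability at least $0.9$ for small $\epsilon$.

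**Counting.** With probability at least $\frac12$, the matrix $T$ is admissible and at least $\epsilon q^2/2000$ switches have been negated. Each such outcome has probability at most $2^{-\epsilon q^2/2000}$. This proves the proposition. ∎

### A.3 Proof of Proposition 2

In this subsection, the constants in $O(\cdot)$ and $\gtrsim$ are absolute. They do not depend on $p$, $q$, $T$ or $\eta$. We take $\eta$ small and then $q$ large, and $o(1)$ refers to $q\to\infty$.

We first construct positive multipliers for the tight margins. We then expand the Lagrangian to second order and bound the resulting quadratic form from below.

**Coordinates.** Use the orthonormal basis of *odd* vectors $(e_{i,+}-e_{i,-})/\sqrt2$ and *even* vectors $(e_{i,+}+e_{i,-})/\sqrt2$. In this basis,

$$E=\begin{pmatrix}X&P\\Q&R\end{pmatrix}\quad\text{means}\quad E_{(j,\epsilon'),(i,\epsilon)}=\tfrac12\big(\epsilon\epsilon'X_{ji}+\epsilon'P_{ji}+\epsilon Q_{ji}+R_{ji}\big).$$

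Thus $Z_T=\operatorname{diag}(I+tA,\ \frac t2\chi\chi^T)$.

The indices $1,\dots,2M$ form two *halves* of size $M$, and each half consists of $k$ *cells* of size $q$. We use the following notation:

- $\mathbf 1=1_{2M}$ and $S=S_{2M}$. The unit vectors along $\mathbf 1$ and $\chi$ are $\hat{\mathbf 1}$ and $\hat\chi$.
- $\Pi$ is the orthogonal projection onto vectors constant on cells, and $\Pi_\perp=I-\Pi$.
- $\Pi_1$ is the orthogonal projection onto $\operatorname{span}(\mathbf 1,\chi)$, and $\Pi_0=\Pi-\Pi_1$.
- $\Xi=D_\chi$ and $\bar A=A\circ A=\frac12(\mathbf 1\mathbf 1^T-\chi\chi^T)$.

Call a matrix $Y$ *cross* if it is supported between the two halves, that is, if $\Xi Y\Xi=-Y$. The projections above commute with $\Xi$. Every cross matrix satisfies

$$|Y\hat\chi|=|Y\hat{\mathbf 1}|. \tag{8}$$

The decomposition $B=(C+\theta I)\otimes J_q+I_k\otimes\tilde T$ splits $tA$ into two symmetric cross matrices, $tA=U+N$. The matrix $tq(C+\theta I)$ is orthogonal. With $\sigma=t^2q(1-\theta^2)$, properties (A1) and (A2) give

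$$U^2=\Pi,\qquad \Pi N=0,\qquad (N^2)_{ii}=\sigma,\qquad \|N^2-\sigma\Pi_\perp\|\le\eta\sigma. \tag{9}$$

Here $1/q\lesssim\sigma\le1/(kq)$. Set $\Pi_\pm=(\Pi\pm U)/2$. These projections have rank $k$, and $\Xi\Pi_+\Xi=\Pi_-$.

The nonzero eigenvalues of $Z_T$ are now visible. They are $2$ on $\Pi_+$, the eigenvalues $1+o(1)$ of $I+N$ on $\Pi_\perp$, and $\rho=tM\in[256,257]$ on the even vector $\chi$. So $Z_T$ is positive semi-definite of rank $r$. Since $\operatorname{tr}N=0$, concavity gives

$$pF(Z_T)\le2^pk+(2M-2k)+\rho^p\le K/2-1,$$

which is the last claim of the proposition.

**Contacts.** A *contact* is an ordered pair of classes whose margin in $Z_T$ equals $\frac12$. The pair $((j,\epsilon'),(i,\epsilon))$ is a contact in exactly two cases: $j\ne i$ lie in the same half, or they lie in different halves and $\epsilon\epsilon'=A_{ji}$.

Let $\mathcal K$ be the space of matrices $E$ with zero column sums and with $E_{c'c}=E_{cc}$ at every contact. Writing out these equations for both values of $\epsilon$ shows that each $E\in\mathcal K$ has the form

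$$\begin{aligned}X&=D+X_\times,&R&=-S(D+A\circ X_\times),\\ P&=D'+P_\times,&Q&=-S(D'+A\circ P_\times),\end{aligned} \tag{10}$$

where $D,D'$ are diagonal and $X_\times,P_\times$ are cross.

Finally, put $\mu=2^{p-1}\in[0.5,0.8]$, and write $(1+x)^{p-1}=\sum_j\alpha_j(-x)^j$. Then $\alpha_1=1-p$, $\alpha_2=(1-p)(2-p)/2$, and $0\le\alpha_j\le1$ for all $j$.

**Lemma 1:** *There are matrices $\Lambda=\operatorname{diag}(\Lambda^o,\Lambda^e)$ and $\Lambda_0=\operatorname{diag}(\Lambda^o,\Lambda_0^e)$, and numbers $\gamma\in(0,10^{-3}]$ and $\nu\in[0,\theta(1-p)]$, with the following properties.*

*(a) In the class basis, $\Lambda$ has zero column sums. At contacts $-\Lambda_{c'c}\gtrsim1/q$, and all other off-diagonal entries vanish.*

*(b) $\Lambda_0$ is symmetric. Both $Z_T$ and $\Lambda_0$ preserve each subspace below and act on it as shown.*

| Parity | Subspace | $Z_T$ | $\Lambda_0$ |
|---|---|---|---|
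| odd | $\Pi_+$ | $2$ | $\mu$ |
| odd | $\Pi_-$ | $0$ | $\mu+2\gamma$ |
| odd | $\Pi_\perp$ | $I+N$ | $(I+N)^{p-1}$ |
| even | $\mathbf 1$ | $0$ | $0$ |
| even | $\chi$ | $\rho$ | $\rho^{p-1}$ |
| even | $\Pi_0$ | $0$ | spectrum in $[0,0.81]$ |
| even | $\Pi_\perp$ | $0$ | $(1+\alpha_2\sigma+\sigma/30)I+\nu N$ |

*(c) $\|\Lambda^e-\Lambda^e_0\|=O(\eta/q)$. The vectors $(\Lambda^e-\Lambda_0^e)\hat\chi$ and $(\Lambda^e-\Lambda_0^e)^T\hat\chi$ have norm $O(\eta q^{-3/2})$.*

**Proof:** Define

$$\Lambda^o=(\mu+\gamma)\Pi-\gamma U+(I+N)^{p-1}\Pi_\perp,\qquad \Psi=-A\circ\Lambda^o .$$

The symmetric cross matrix $\Psi$ will carry the multipliers between the halves. By (9), its row sums are

$$(\Psi\mathbf 1)_i=-(A\Lambda^o)_{ii}=t^{-1}\Big(\frac\gamma q+\alpha_1\sigma+\alpha_3(N^4)_{ii}+O(q^{-3})\Big).$$

By (A3), the diagonal of $N^4$ is within Euclidean distance $O(\eta q^{-2})$ of $m_4\mathbf 1$, for some $m_4=O(q^{-2})$. Choose

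$$\gamma=\frac{\rho^p}{2k}-\alpha_1q\sigma-\alpha_3q\,m_4 .$$

Since $tq=\rho/k$, this gives

$$\Psi\mathbf 1=\tfrac12\rho^{p-1}\mathbf 1+y,\qquad |y|=O(\eta/q). \tag{11}$$

We have $1\le\rho^p\le41$ and $q\sigma\le\frac7{16(k-1)}$. Hence $\frac1{20k}\le\gamma\le10^{-3}$ for large $q$.

Next, (9) gives $\|N\|_F=O(1)$ and $\|N^3-\sigma N\|_F=O(\eta/q)$. Entrywise multiplication by $A$ does not increase the Frobenius norm, and $A\circ(U+N)=t\bar A$. Therefore

$$\|\Psi-\Psi_0\|_F=O(\eta/q),\qquad\text{where }\ \Psi_0=\gamma t\bar A+(\alpha_1+\alpha_3\sigma-\gamma)\,A\circ N .$$

The matrix $T\circ\tilde T=(1-\theta^2)J_q-\theta\tilde T$ has positive entries. Consequently $\Psi_{ji}\ge\gamma t-O(\eta/q)\gtrsim1/q$ whenever $i$ and $j$ lie in different halves. The same identity gives

$$\Psi_0=\gamma t\bar A+\nu'\begin{pmatrix}0&I_k\\I_k&0\end{pmatrix}\otimes\frac{J_q}q-\nu N,\qquad \nu=\theta(\alpha_1+\alpha_3\sigma-\gamma),\quad 0\le\nu'\le\tfrac1{255}.$$

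For large $q$ we have $0\le\nu\le\theta(1-p)$.

Let $\Lambda^o_w$ be the part of $\Lambda^o$ supported within the halves. It is block diagonal with respect to the cells, has row sums $\mu+\gamma$, and satisfies

$$\big\|\Lambda^o_w-(\mu+\gamma)\Pi-(1+\alpha_2\sigma)\Pi_\perp\big\|=O(\eta/q).$$

Its off-diagonal entries within a cell are thus $-(1-\mu-\gamma)/q+O(\eta/q)<0$.

Let $\Omega$ vanish on the diagonal and between the halves. Let it equal $\sigma/30$ at the other entries within a cell, and $\omega$ at the remaining entries. We choose $\omega$ so that the row sums of $\Omega$ equal $\mu+\gamma-\frac12\rho^{p-1}$, a number in $[0.4,0.81]$. Then $1/q\lesssim\omega\le1/((k-1)q)$.

Let $\Upsilon_{ji}=y_i/(M-1)$ for $j\ne i$ in the same half, and $\Upsilon_{ji}=0$ otherwise. Then $\|\Upsilon\|_F=O(\eta q^{-3/2})$. Set

$$\Lambda^e=\Lambda^o_w-\Omega-\Psi+\Upsilon .$$

By (11), $\mathbf 1^T\Lambda^e=0$, so $\Lambda$ has zero column sums. Its off-diagonal entries in the class basis are given by

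$$2\Lambda_{(j,\epsilon'),(i,\epsilon)}=\begin{cases}0,& j=i,\ \epsilon'=-\epsilon,\\ (1+\epsilon\epsilon')\Lambda^o_{ji}-\Omega_{ji}+\Upsilon_{ji},& j\ne i\text{ in the same half},\\ -(1+\epsilon\epsilon'A_{ji})\Psi_{ji},& j,i\text{ in different halves}.\end{cases}$$

This proves (a).

Since $\Psi\chi=-\Xi\Psi\mathbf 1$, the symmetric matrix $\Lambda^e-\Upsilon$ maps $\hat\chi$ to $\rho^{p-1}\hat\chi+\Xi y/\sqrt{2M}$. Hence $\Lambda^e\hat\chi$ and $(\Lambda^e)^T\hat\chi$ are both within $O(\eta q^{-3/2})$ of $\rho^{p-1}\hat\chi$.

Finally, consider the symmetric matrix

$$(\mu+\gamma)\Pi+(1+\alpha_2\sigma)\Pi_\perp-\Omega-\Psi_0 .$$

It is within $O(\eta/q)$ of $\Lambda^e$ in operator norm, and it preserves the four even subspaces in the table. On $\Pi_\perp$ it acts as stated, because $\Omega=-\frac\sigma{30}I$ there. On $\Pi_0$ its eigenvalues are within $\frac1{k-1}+\frac1{255}$ of $\mu+\gamma$. Its eigenvalues on $\mathbf 1$ and $\chi$ are within $O(\eta/q)$ of $0$ and $\rho^{p-1}$. Resetting those two eigenvalues to exactly these values defines $\Lambda^e_0$, and proves (b) and (c). ∎

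**The quadratic form.** Choose a common orthonormal eigenbasis adapted to the table. Write $s_a$ and $\ell_a$ for the eigenvalues of $Z_T$ and $\Lambda_0$. Then $\ell_a\in[0,2]$, and $\ell_a=s_a^{p-1}$ whenever $s_a>0$. For $s_a+s_b>0$ put

$$\phi_{ab}=\frac{\ell_a-\ell_b}{s_a-s_b},\qquad \psi_{ab}=\frac{\ell_a+\ell_b}{s_a+s_b},$$

with $\phi_{ab}=(p-1)s_a^{p-2}$ when $s_a=s_b$. These coefficients are $O(1)$. For $s_a=s_b=0$ put $\phi_{ab}=\psi_{ab}=\tau$, where $\tau\ge2$ is an absolute constant fixed in Lemma 3. Define

$$\mathcal Q(E)=\sum_{a,b}\left[\phi_{ab}\Big(\frac{E_{ab}+E_{ba}}2\Big)^2+\psi_{ab}\Big(\frac{E_{ab}-E_{ba}}2\Big)^2\right].$$

We use block subscripts $1$ and $0$ for the range and kernel of $Z_T$.

**Lemma 2:** *Suppose that $Z_T+E$ has rank $r$ and that $\|E\|_F$ is below a small absolute constant. Then $\|E_{00}\|_*=O(\|E\|_F^2)$, and*

$$F(Z_T+E)-F(Z_T)-\langle\Lambda_0,E\rangle=\tfrac12\mathcal Q(E)+O(\|E\|_F^3).$$

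**Proof:** The rank condition gives $E_{00}=E_{01}((Z_T)_{11}+E_{11})^{-1}E_{10}$. This proves the first claim, and shows that the terms of $\mathcal Q$ involving $\tau$ are $O(\|E\|_F^4)$. It also gives

$$\langle\Lambda_0,E\rangle=\sum_{s_a>0}\ell_aE_{aa}+\sum_{s_a>0=s_b}\frac{\ell_b}{s_a}E_{ab}E_{ba}+O(\|E\|_F^3). \tag{12}$$

Write $Y^\sharp=\left(\begin{smallmatrix}0&Y\\Y^T&0\end{smallmatrix}\right)$ for the symmetric dilation of $Y$. Integrating around the boundary of the rectangle $[\frac14,258]\times[-1,1]$ in the complex plane, we have

$$F(Z_T+E)=\frac rp+\frac1{2\pi i}\oint\frac{z^p-1}p\operatorname{tr}\big(z-Z_T^\sharp-E^\sharp\big)^{-1}dz .$$

On this contour, $(z^p-1)/p$ and the resolvent of $Z_T^\sharp$ are bounded by absolute constants. Expand the resolvent in powers of $E^\sharp$. The terms of order at least three sum to $O(\|E\|_F^3)$, by bounding two factors in Frobenius norm and the others in operator norm.

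The linear term is $\sum_{s_a>0}\ell_aE_{aa}$. The quadratic term is $\frac12\sum_{x,y}f_1[\lambda_x,\lambda_y](E^\sharp_{xy})^2$, in an eigenbasis of $Z_T^\sharp$ with eigenvalues $\lambda_x$. Here the brackets denote a divided difference, and $f_1(z)$ equals $z^{p-1}$ inside the contour and $0$ outside.

Using the eigenvectors $(e_a,\pm e_a)/\sqrt2$, this quadratic term is $\frac12\mathcal Q(E)$ with $\tau$, and all $\ell_b$ on the kernel, replaced by zero. Subtracting (12) restores the terms involving these $\ell_b$, because $4E_{ab}E_{ba}=(E_{ab}+E_{ba})^2-(E_{ab}-E_{ba})^2$. ∎

The form $\mathcal Q$ does not couple the blocks $(X,R)$ with the blocks $(P,Q)$. We treat these two parts separately.

**Lemma 3:** *If the absolute constant $\tau$ is large enough, then $\mathcal Q(E)\gtrsim\|E\|_F^2$ for every $E=\operatorname{diag}(X,R)$ of the form (10).*

**Proof:** Let $\mathcal Q_0$ be the form with $\tau=0$, so that $\mathcal Q(E)=\mathcal Q_0(E)+\tau\|E_{00}\|_F^2$.

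We first reduce to a smaller family of perturbations. Put $Y=Y_w+Y_\times$, where $Y_w=(I-\Pi_1)D$ and $Y_\times=(I-\Pi_1)(A\circ X_\times)$. These two matrices have disjoint supports, and $\|Y_w\|_F^2=(1-1/M)\|D\|_F^2$. We have $|Y_w\hat\chi|\le|D\hat\chi|\le\|Y_w\|_F/\sqrt M$, and (8) gives $|Y_\times\hat\chi|\le\|Y_\times\|_F/\sqrt2$. Thus $|Y\hat\chi|^2\le\frac34\|Y\|_F^2$.

The even part of $E_{00}$ is $-Y(I-\hat\chi\hat\chi^T)$, so $\|Y\|_F\le2\|E_{00}\|_F$. Also $\Pi_1(A\circ X_\times)=\bar AD_u$ for some $u\in\mathbb R^{2M}$. It follows that

$$\|E-E_u\|_F=O(\|E_{00}\|_F),\qquad\text{where }\ E_u=\operatorname{diag}\big(AD_u,\ \tfrac12\chi\chi^TD_u\big). \tag{13}$$

We now bound $\mathcal Q_0(E_u)$. Let $e_0=\|(E_u)_{00}\|_F$. Since $t\Pi_-A=-\Pi_-$, conjugation by $\Xi$ gives

$$\|\Pi_+D_u\Pi_+\|_F=\|\Pi_-D_u\Pi_-\|_F=te_0,\qquad \|\Pi_+D_u\Pi_\perp\|_F=\|\Pi_-D_u\Pi_\perp\|_F. \tag{14}$$

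The even block of $E_u$ is supported in the row $\hat\chi$. Its off-diagonal entries contribute nonnegatively, because $\phi_{ab}+\psi_{ab}=2\rho^{p-2}$ there. Its diagonal entry is $\frac12\sum_iu_i=q\operatorname{tr}(\Pi_-D_u)=O(e_0)$.

In the odd block, $t(AD_u)_{ab}=(s_a-1)(D_u)_{ab}$. Its contribution is therefore $t^{-2}\sum_{a,b}w_{ab}(D_u)_{ab}^2$, where

$$w_{ab}=\tfrac14\big[\phi_{ab}(s_a+s_b-2)^2+\psi_{ab}(s_a-s_b)^2\big].$$

The table in Lemma 1 gives the following values.

| Subspaces of $a,b$ | $w_{ab}$ |
|---|---|
| both in $\Pi_+$, or both in $\Pi_-$ | $O(1)$ |
| $\Pi_+$ and $\Pi_-$ | $\mu+\gamma\ge\frac12$ |
| $\Pi_+$ and $\Pi_\perp$ | at least $-\frac18-o(1)$ |
| $\Pi_-$ and $\Pi_\perp$ | $\frac12+o(1)$ |
| both in $\Pi_\perp$ | at least $-4\sigma$ |

By (14), the third and fourth rows may be averaged, and their average exceeds $\frac16$. Hence

$$\mathcal Q_0(E_u)\ge t^{-2}\Big(\tfrac16\|\Pi D_u\|_F^2-4\sigma|u|^2\Big)-O(e_0^2)\ \ge\ \frac{|u|^2}{7qt^2}-O(e_0^2),$$

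where we used $\|\Pi D_u\|_F^2=|u|^2/q$. Since $\|E_u\|_F^2=\frac32M|u|^2$, the first term on the right is $\gtrsim\|E_u\|_F^2$.

By (13) and the boundedness of $\mathcal Q_0$, we obtain $\mathcal Q_0(E)\ge c_2\|E\|_F^2-O(\|E_{00}\|_F^2)$ for an absolute $c_2>0$. A large $\tau$ completes the proof. ∎

**Lemma 4:** *For every $E=\left(\begin{smallmatrix}0&P\\Q&0\end{smallmatrix}\right)$ of the form (10), we have $\mathcal Q(E)\gtrsim\|E\|_F^2/q$.*

**Proof:** Define the cross matrices

$$G=\tfrac12(P_\times-A\circ P_\times^T),\qquad \Delta=\tfrac12(P_\times+A\circ P_\times^T),$$

and put $Y=D'+\Delta$. Then $P=G+Y$, $Q^T=(G-Y)S$ and $\Delta^T=A\circ\Delta$. With $a$ ranging over the odd eigenvectors and $b$ over the even ones,

$$\tfrac12\mathcal Q(E)\ \ge\ \tfrac18|P\hat{\mathbf 1}|^2+\sum_a\sum_{b\ne\hat{\mathbf 1}}\big(\phi_{ab}G_{ab}^2+\psi_{ab}Y_{ab}^2\big). \tag{15}$$

The first term comes from $b=\hat{\mathbf 1}$, where $Q^T\hat{\mathbf 1}=0$ and $\phi_{ab}=\psi_{ab}\ge\frac14$. We bound the remaining terms in four groups.

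*The terms in $Y$.* Let $v=\Delta\mathbf 1$ and $\Delta'=\Delta(I-\Pi_1)$. Then $\Delta\Pi_1=D_v\bar A/M$, which has Frobenius norm $|v|/\sqrt M$. The identity $\Delta^T=A\circ\Delta$ gives

$$v_i=\sum_jA_{ji}\Delta_{ji}=\frac{(Av)_i}M+\sum_jA_{ji}\Delta'_{ji}.$$

Since $\|A\|/M=1/\rho\le\frac14$, Cauchy–Schwarz yields $|v|\le\frac43\sqrt M\|\Delta'\|_F$. Thus $\|\Delta\|_F^2\le3\|\Delta'\|_F^2$. The matrices $D'(I-\Pi_1)$ and $\Delta'$ have disjoint supports, so also $\|Y\|_F^2\le3\|Y(I-\Pi_1)\|_F^2$.

All the $\psi_{ab}$ are nonnegative, and $\psi_{ab}\ge\frac14$ when $b\perp\mathbf 1,\chi$. The terms in $Y$ therefore contribute at least $\frac1{12}\|Y\|_F^2$.

*The column $\hat\chi$ of $G$.* Put $\mathcal N=|P\hat{\mathbf 1}|^2+\|Y\|_F^2$. By (8) and $G=P-Y$,

$$|G\hat\chi|^2=|G\hat{\mathbf 1}|^2\le2\mathcal N. \tag{16}$$

For $b=\hat\chi$ we have $|\phi_{ab}|\le2/(\rho-2)\le\frac1{100}$. The terms considered so far, including the first term of (15), sum to at least $(\frac1{12}-\frac1{50})\mathcal N\ge\mathcal N/16$.

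*Other terms with an index in the range of $\Pi$.* The matrix $G_1=G(I-\Pi_1)$ is cross, so $\|\Pi_+G_1\|_F=\|\Pi_-G_1\|_F$. The coefficients on these two sets of rows are at least $-1$ and equal to $\tau\ge2$, respectively. Together they contribute at least $\frac12\|\Pi G_1\|_F^2$. For $a$ in $\Pi_\perp$ and $b$ in $\Pi_0$, the table gives $\phi_{ab}\ge0.19-o(1)\ge\frac1{10}$.

*Terms with both indices in the range of $\Pi_\perp$.* Let $G_2=\Pi_\perp G\Pi_\perp$. These terms sum to

$$\operatorname{tr}\big[G_2^T(I+N)^{p-2}G_2\big]-\operatorname{tr}\Big[G_2^T(I+N)^{-1}G_2\big((1+\alpha_2\sigma+\tfrac\sigma{30})I+\nu N\big)\Big].$$

Both $G_2$ and $N$ are cross. Conjugation by $\Xi$ shows that $\operatorname{tr}(G_2^TN^iG_2N^j)=0$ whenever $i+j$ is odd. This removes every term of order $q^{-1/2}$. Up to an error $O(q^{-2})\|G_2\|_F^2$, the expression equals

$$\Big(\frac{(2-p)(3-p)}2-1\Big)\|NG_2\|_F^2-\Big(\alpha_2+\frac1{30}\Big)\sigma\|G_2\|_F^2+\nu\operatorname{tr}(G_2^TNG_2N).$$

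Now $\frac12(2-p)(3-p)-1-\alpha_2=1-p$ and $0\le\nu\le\theta(1-p)$. By (9), the contribution is at least

$$\sigma\Big((1-p)(1-\theta)-\frac1{30}-O(\eta)\Big)\|G_2\|_F^2\ \ge\ \frac\sigma{60}\|G_2\|_F^2,$$

because $(1-p)(1-\theta)\ge\frac1{15}$.

By (16), $\|G\Pi_1\|_F^2\le4\mathcal N$. The four groups thus control every block of $G$ and $Y$, and so $\mathcal Q(E)\gtrsim(\|G\|_F^2+\|Y\|_F^2)/q\gtrsim\|E\|_F^2/q$. ∎

**Completion of the proof.** Let $Z\in\mathcal P$, $E=Z-Z_T$ and $e=\|E\|_F\le\delta/q$. Split $Z=Z'+Z''$ by truncating its singular value decomposition after $r$ terms. Then $Z'$ has rank $r$, $\|Z''\|_F\le e$, and $F(Z)=F(Z')+F(Z'')$. Put $E'=Z'-Z_T$ and

$$\zeta=\|Z''\|_*+\sum_{\text{contacts}}(E_{cc}-E_{c'c}).$$

Every summand is nonnegative, because $Z\in\mathcal P$.

Let $E^{\mathcal K}$ be the orthogonal projection of $E$ onto $\mathcal K$, and let $E^{\mathcal K}_d$ be its part in the blocks $(X,R)$. Adding $E_{cc}-E_{c'c}$ to each contact entry of $E$, and then centering the columns, produces an element of $\mathcal K$. Consequently,

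$$\|E'-E^{\mathcal K}\|_F\le\zeta,\qquad \|E^{\mathcal K}\|_F^2\ge e^2-e\zeta .$$

We now use the identity

$$\begin{aligned}F(Z)-F(Z_T)={}&\big[F(Z')-F(Z_T)-\langle\Lambda_0,E'\rangle\big]+\langle\Lambda_0-\Lambda,E'\rangle\\&+\big[F(Z'')-\langle\Lambda,Z''\rangle+\langle\Lambda,E\rangle\big].\end{aligned}$$

For an absolute $c_3>0$, its three terms are bounded below as follows.

- By Lemmas 2, 3 and 4, the first is at least $c_3\|E^{\mathcal K}_d\|_F^2+c_3e^2/q-O(e\zeta+e^3)$.
- The second is at least $-O(\eta q^{-3/2})(\|E^{\mathcal K}_d\|_F+\zeta)-O(\eta e^2/q)$. Indeed, Lemma 1(c) bounds the row and column $\hat\chi$ of $\Lambda^e-\Lambda_0^e$ in Frobenius norm. The rest of that matrix pairs with $E'_{00}$, whose nuclear norm is $O(e^2)$ by Lemma 2.
- The third is at least $\frac12F(Z'')+c_3\zeta/q$. This uses Lemma 1(a), the bound $\|\Lambda\|\le3$, and $s^p/p\ge8s$ for $0\le s\le1/q$.

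Choose $\delta<2^{-9}$ so that the errors $O(e\zeta+e^3)$ are at most $c_3(e^2+\zeta)/(4q)$. For small $\eta$, the errors $O(\eta q^{-3/2}\zeta+\eta e^2/q)$ obey the same bound. Completing the square in $\|E^{\mathcal K}_d\|_F$ leaves

$$F(Z)-F(Z_T)\ge\frac{c_3}{2q}e^2+\tfrac12F(Z'')-O(\eta^2q^{-3}).$$

Set $c_1=\min(c_3,1)/2$, and decrease $\eta$ until the last term is at most $\beta$ in magnitude. ∎

### A.4 Proof of Theorem 2

For the lower bound, the set $\{Z\in\mathcal P:F(Z)\le f+\beta/2\}$ contains $Z_T$ for every $T\in\mathcal T$. By (3) it avoids every sphere $\partial\mathcal B_T$, so it has at least $|\mathcal T|$ components.

For the upper bound, fix any level $f$. Consider matrices $W_0,\dots,W_L\in\mathbb R^{K\times K}$, with product $Z=W_L\cdots W_0$, and real variables $y_0$ and $y_{c'c}$, subject to

$$1_K^TZ=0,\qquad Z_{cc}-Z_{c'c}-\tfrac12=y_{c'c}^2\quad(c'\ne c),\qquad f-\tfrac12\sum_l\|W_l\|_F^2=y_0^2 .$$

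The product map sends this real algebraic set continuously onto $\{Z\in\mathcal P:F(Z)\le f\}$. Milnor [20] proved that a subset of $\mathbb R^m$ defined by polynomial equations of degree at most $j$ has at most $j(2j-1)^{m-1}$ connected components. Here $j=L+1$ and $m\le(L+2)K^2$, which gives the claim. ∎

### A.5 Proof of Theorem 3

Let $\mathcal L_0=Kn\,g(Z)$ be the summed CE loss. On the open set where $\mathcal L_0<\log2$, define $u=-\log(e^{\mathcal L_0}-1)>0$. Every margin of every sample is at least $u$, so $m(\bar Z)\ge u$. Since $\frac12\|\mathbf W\|^2\ge n^{p/2}F(\bar Z)$, we obtain

$$F(\hat Z)\le\mathcal J(\mathbf W):=\frac{\|\mathbf W\|^2}{2n^{p/2}(2u)^p}.$$

We use the following result of Lyu and Li [21, Theorem 4.1 and its multi-class extension]. For a smooth network that is homogeneous of degree $L+1$, the quantity $u/\|\mathbf W\|^{L+1}$ is nondecreasing along gradient flow once $\mathcal L_0<\log2$. Because $p(L+1)=2$, this says that $\mathcal J$ is nonincreasing.

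For $T\in\mathcal T$, consider the open set

$$\{\mathbf W:\ \mathcal L_0<\log2,\ \ \mathcal J<f+\beta,\ \ \hat Z\in\operatorname{int}\mathcal B_T\}.$$

A trajectory starting in this set keeps $F(\hat Z)<f+\beta$. By (3), it cannot reach $\partial\mathcal B_T$.

It remains to check that the set is nonempty. A balanced factorization of $\xi Z_T\otimes1_n^T$ has $\hat Z=Z_T$. As $\xi\to\infty$, we have $\mathcal L_0\to0$ and $2u/\xi\to1$, so $\mathcal J\to F(Z_T)<f+\beta$. The balls $\mathcal B_T$, for $T\in\mathcal T$, therefore have the required properties. ∎
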